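# Distributed Kernel Principal Component Analysis by Thinning Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Liang, Song, Woodruff and Xie showed that $s$ servers holding points in $\mathbb R^d$ can compute a $(1+\epsilon)$-approximate rank-$k$ kernel PCA for polynomial kernels with $\tilde O(sdk/\epsilon+sk^2/\epsilon^3)$ words of communication. We give a short, self-contained proof of this theorem. Every server thins its points by tossing one coin per point, and the center thins the survivors by the same rule. The analysis rests on the Sherman–Morrison formula and Markov's inequality. It uses no sketching, no matrix concentration and no earlier theorem on column selection. The proof works for every kernel and gives the smaller bound $O(sdk/\epsilon+sk^2/\epsilon^2)$, in a constant number of rounds.

## 1 Introduction

Kernel Principal Component Analysis (KPCA) maps data to a feature space and looks there for the $k$-dimensional subspace that fits them best. When the data are spread over several servers, feature vectors are too long to transmit. A protocol therefore describes its answer through a few of the original points, and the difficulty is to choose these points when no server sees all the data.

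Balcan et al. (2015) solved this problem for polynomial kernels, with communication independent of both the number of points and the dimension of the feature space. Their proof draws on theorems about kernel subspace embeddings, leverage score approximation, leverage score sampling, adaptive sampling and sketched low rank approximation. We prove their guarantee with a different protocol, for which one inequality about rank-one updates replaces all five tools.

### 1.1 Overview of Main Results

Server $i\in[s]$ holds $A^i\in\mathbb R^{d\times n_i}$ and communicates only with a center. Put $A=[A^1,\dots,A^s]$. Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel known to all parties, and let $\phi$ act on a matrix column by column. As in Balcan et al., a real number counts as one word and arithmetic is exact.

**Definition 1.** A matrix $L$ with $k$ orthonormal columns in the feature space is a *rank-$k$ $(1+\epsilon)$-approximate subspace* for $\phi(A)$ if
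$$\|\phi(A)-LL^\top\phi(A)\|_F\le(1+\epsilon)\,\|\phi(A)-[\phi(A)]_k\|_F ,$$
where $[\,\cdot\,]_k$ denotes a best approximation of rank at most $k$.

**Theorem 2.** *For every kernel, every input and every $\epsilon\in(0,1]$, Algorithm 1 delivers to all servers, with probability at least $0.99$, a rank-$k$ $(1+\epsilon)$-approximate subspace $L$ for $\phi(A)$. The subspace is represented by $O(k/\epsilon)$ input points and a coefficient matrix. The algorithm always uses at most three rounds and*
$$O\!\left(\frac{sdk}{\epsilon}+\frac{sk^2}{\epsilon^2}\right)$$
*words of communication.*

This contains Theorem 2 of Balcan et al. (2015), which asserts probability $0.9$ and communication $\tilde O(sdk/\epsilon+sk^2/\epsilon^3)$ for polynomial kernels.[^1] That theorem states no running time. Algorithm 1 runs in polynomial time, and Section 4.4, which the proof of Theorem 2 does not need, makes each server's work nearly linear in $n_i$.

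[^1]: Our copy of the 2015 text prints the second term as $dk^2/\epsilon^{1/3}$. We read this as a misprint for $sk^2/\epsilon^3$, which is the term in the published version (Balcan et al., 2016). That reading also agrees with the bound $s\,\mathrm{poly}(k/\epsilon)$ and the threshold $d>k/\epsilon^2$ in the 2015 text.

### 1.2 Overview of Main Techniques

A sample needs only to *span* the important directions, so a two-sided approximation of the covariance is unnecessary. If $P$ projects onto the span of a weighted sample $D$, then $I-P\preceq\mu(\mu I+DD^\top)^{-1}$ for every $\mu>0$. It suffices to keep this inverse from growing in expectation.

We visit the columns one at a time and either delete or enlarge each. The odds are set so that the two outcomes cancel in the Sherman–Morrison formula. This has two consequences.

- The sampling probabilities are controlled by the same inverse, so few columns survive.
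- The expected inverse still does not grow when the other servers' data are added to the covariance, so the servers need not coordinate.

### 1.3 Related Work

**Other routes to the theorem.** Local selection followed by central selection is the design of Boutsidis, Woodruff and Zhong (2016) for linear PCA. Their analysis imports two column selection theorems and then adds a stage of adaptive sampling.

Ridge leverage scores are due to Alaoui and Mahoney (2015). Tying the ridge parameter to the rank-$k$ error comes from Cohen, Musco and Musco (2017), and Musco and Musco (2017) apply it to KPCA. The closest protocol to ours is that of Calandriello, Lazaric and Valko (2017), who merge and resample local dictionaries for arbitrary kernels. These analyses go through two-sided spectral approximation, which requires matrix concentration and costs a logarithmic factor in the sample size.

One could also distribute randomly pivoted Cholesky (Chen et al., 2025), for which Epperly (2026) proves nearly optimal bounds. A direct implementation spends a round on every pivot.

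**Sources of our argument.** Bravo-Hermsdorff and Gunderson (2019) delete or reweight graph edges so that the Laplacian pseudoinverse is unbiased, and our coin is a member of their family of rules. Li and Schild (2018) use a related martingale. Cohen, Musco and Pachocki (2016) bound the size of an online sample by following expected inverses through rank-one updates. Dereziński and Warmuth (2018) prove an expected-inverse inequality for regularized volume sampling. Our inequality (4) is a one-sided counterpart of the expected projection formula for determinantal point processes in Dereziński, Khanna and Mahoney (2020). The last step, solving inside the span of the sample, is that of Balcan et al. with the sketch removed.

What we add is Lemma 4, which shows that one pass with a suitable coin controls the weight, the inverse and the sample size at once, in a form that composes across servers.

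## 2 Review of Techniques

### 2.1 Notations

Write $\Phi=\phi(A)$ and $\Phi^i=\phi(A^i)$. The analysis takes place in the span of finitely many feature vectors, so we may treat the feature space as finite dimensional. We write $|X|$ for the number of columns of $X$, $X^\dagger$ for its pseudoinverse, and $\preceq$ for the positive semidefinite order. If $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\tau(X)=\|X-[X]_k\|_F^2=\sum_{r>k}\sigma_r^2=\min_\Pi\|(I-\Pi)X\|_F^2,$$
where $\Pi$ ranges over orthogonal projections of rank at most $k$. Let $\mathrm{opt}=\tau(\Phi)$.

### 2.2 Rank-One Updates

**Fact 1.** *If $M\succeq0$ and $b\ne0$ lies in the range of $M$, then $b^\top M^\dagger b$ is the least $\ell$ with $bb^\top\preceq\ell M$.*

Indeed, Cauchy–Schwarz gives $(b^\top v)^2\le(b^\top M^\dagger b)(v^\top Mv)$, with equality at $v=M^\dagger b$.

**Fact 2** (Sherman–Morrison). *If $N$ and $N+\alpha bb^\top$ are positive definite, then*
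$$(N+\alpha bb^\top)^{-1}=N^{-1}-\frac{\alpha}{1+\alpha\, b^\top N^{-1}b}\;N^{-1}bb^\top N^{-1}.$$

## 3 Algorithm

Fix $c=700$ and $m=c^2k/\epsilon$. We have not optimized the constants.

> **Algorithm 1: Distributed KPCA**
>
> 1. Server $i$ sends $B^i=\mathrm{Thin}(\Phi^i)$ to the center. Each column is sent as an input point and a weight.
> 2. The center forms $B=[B^1,\dots,B^s]$ and $D=\mathrm{Thin}(B)$. It broadcasts the input points $Y$ that underlie $D$, and an orthonormal basis $Q$ of the span of $\phi(Y)$.
> 3. Server $i$ sends $(Q^\top\Phi^i)(Q^\top\Phi^i)^\top$.
> 4. The center broadcasts the top $k$ eigenvectors $W$ of the sum of these matrices. The output is $L=QW$.

> **Algorithm 2: $\mathrm{Thin}(X)$**
>
> 1. Let $b_1,\dots,b_t$ be the nonzero columns of $X$. Set $\lambda=\tau(X)/m$ and $C_0=XX^\top$.
> 2. For $j=1,\dots,t$:
>    - set $\ell_j=b_j^\top(\lambda I+C_{j-1})^\dagger b_j$;
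>    - set $w_j=1+1/\ell_j$ with probability $2\ell_j/(1+\ell_j)$, and $w_j=0$ otherwise;
>    - set $C_j=C_{j-1}+(w_j-1)b_jb_j^\top$.
> 3. Return the columns $\sqrt{w_j}\,b_j$ with $w_j>0$.

We have
$$C_{j-1}=\sum_{r<j}w_rb_rb_r^\top+\sum_{r\ge j}b_rb_r^\top\succeq b_jb_j^\top .$$
Fact 1 therefore gives $0<\ell_j\le1$, so the coin is well defined. Three conventions complete the description.

*Coordinates.* Only kernel evaluations are needed. To run Thin, factor the Gram matrix as $X^\top X=F^\top F$ with $F$ of full row rank, and work with the columns of $F$. For Step 2, write $\phi(Y)^\top\phi(Y)=U\Lambda U^\top$, keeping only positive eigenvalues, and put $R=U\Lambda^{-1/2}$. The basis $Q=\phi(Y)R$ is sent by sending $R$. Then $Q^\top\Phi^i=R^\top\phi(Y)^\top\Phi^i$ and $L=\phi(Y)RW$.

*Size limits.* The servers announce the numbers $|B^i|$ before sending any points. The center aborts if $|B|>cs(k+m)$, or later if $|D|>c(k+m)$.

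*Dimension.* To ensure that $Q$ has at least $k$ columns, server $i$ also sends $\min(k,\operatorname{rank}\Phi^i)$ points with linearly independent features in Step 1. Among all these points are $\min(k,\operatorname{rank}\Phi)$ with independent features, and the center adds them to $Y$. In the degenerate case $\operatorname{rank}\Phi<k$, the basis $Q$ spans all the data, and any fixed completion of it to $k$ orthonormal columns has error zero.

## 4 Analysis

We analyze the run without size limits and account for aborts in Section 4.3.

### 4.1 Thinning

**Lemma 3.** *Let $N\succ0$, $0<\ell\le1$ and $bb^\top\preceq\ell N$. Let $w=1+1/\ell$ with probability $2\ell/(1+\ell)$, and $w=0$ otherwise. Then $N'=N+(w-1)bb^\top$ is positive definite, and $\mathbb E\,(N')^{-1}\preceq N^{-1}$.*

**Proof.** If $\ell=1$, then $w=2$ and $N'\succeq N$, which gives both claims. Otherwise $N'\succeq(1-\ell)N\succ0$. By Fact 1, $x=b^\top N^{-1}b$ is at most $\ell$. Hence
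$$\mathbb E\,\frac{w-1}{1+(w-1)x}=\frac1{1+\ell}\left(\frac{2\ell}{\ell+x}-\frac{1-\ell}{1-x}\right)\ge0,$$
because the first fraction in parentheses is at least $1$ and the second is at most $1$. Now apply Fact 2 with $\alpha=w-1$. ∎

**Lemma 4.** *Let $\tilde X=\mathrm{Thin}(X)$ and $\lambda=\tau(X)/m$. Then:*

*(a) $\mathbb E\,\tilde X\tilde X^\top=2XX^\top$.*

*(b) $\mathbb E\,(H+\tilde X\tilde X^\top)^{-1}\preceq(H+XX^\top)^{-1}$ for every fixed positive definite $H\succeq\lambda I$.*

*(c) $\mathbb E\,|\tilde X|\le2(k+m)$.*

**Proof.** Given the earlier coins, $w_j$ has mean $2$. This proves (a).

Let $H\succeq\lambda I$ be any fixed matrix with $H+C_0\succ0$. By Fact 1,
$$b_jb_j^\top\preceq\ell_j(\lambda I+C_{j-1})\preceq\ell_j(H+C_{j-1}).$$
Apply Lemma 3 with $N=H+C_{j-1}$, conditionally on the earlier coins. By induction on $j$, every $H+C_j$ is positive definite and
$$\mathbb E\,(H+C_j)^{-1}\preceq(H+C_0)^{-1}.\tag{1}$$
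Since $C_t=\tilde X\tilde X^\top$, the case $j=t$ proves (b).

For (c), restrict all matrices to the column space of $X$. This changes no $\ell_j$, and it makes $\lambda I+C_0$ positive definite even if $\lambda=0$. Column $j$ survives with probability at most $2\,\mathbb E\,\ell_j$. By (1) with $H=\lambda I$,
$$\sum_j\mathbb E\,\ell_j\le\sum_jb_j^\top(\lambda I+XX^\top)^{-1}b_j=\sum_{r}\frac{\sigma_r^2}{\sigma_r^2+\lambda},$$
where $\sigma_r$ runs over the nonzero singular values of $X$. The terms with $r\le k$ sum to at most $k$. Terms with $r>k$ occur only if $\lambda>0$, and they sum to at most $\tau(X)/\lambda=m$. ∎

### 4.2 The Span of the Sample

**Lemma 5.** *Let $P=QQ^\top$. With probability at least $1-3/c$, we have $\|(I-P)[\Phi]_k\|_F^2\le\epsilon\cdot\mathrm{opt}$.*

**Proof.** Let $\Pi$ be a projection attaining $\tau(\Phi)$. Then $\tau(\Phi^i)\le\|(I-\Pi)\Phi^i\|_F^2\le\mathrm{opt}$, and Lemma 4(a) gives
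$$\mathbb E\,\tau(B)\le\mathbb E\,\|(I-\Pi)B\|_F^2=2\,\mathrm{opt}.$$
By Markov's inequality, the event $G=\{\tau(B)\le c\cdot\mathrm{opt}\}$ has probability at least $1-2/c$. Fix any $\mu>c\cdot\mathrm{opt}/m$. It exceeds every server's parameter $\lambda$, and on $G$ it exceeds the center's too.

Apply Lemma 4(b) to each server $i$ in turn, conditioning on the other servers' coins and taking
$$H=\mu I+\sum_{r<i}B^r(B^r)^\top+\sum_{r>i}\Phi^r(\Phi^r)^\top .$$
The $s$ inequalities chain to give
$$\mathbb E\,(\mu I+BB^\top)^{-1}\preceq(\mu I+\Phi\Phi^\top)^{-1}.\tag{2}$$
Apply Lemma 4(b) to the center, conditioning on $B$ and taking $H=\mu I$. Since $B$ determines $G$,
$$\mathbb E\big[\mathbf 1_G(\mu I+DD^\top)^{-1}\big]\preceq\mathbb E\big[\mathbf 1_G(\mu I+BB^\top)^{-1}\big]\preceq(\mu I+\Phi\Phi^\top)^{-1}.\tag{3}$$

The matrices $I-P$ and $\mu(\mu I+DD^\top)^{-1}$ both act as the identity on the orthogonal complement of the span of $\phi(Y)$. On that span, the first vanishes and the second is positive definite. So $I-P\preceq\mu(\mu I+DD^\top)^{-1}$, and (3) yields
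$$\mathbb E\big[\mathbf 1_G(I-P)\big]\preceq\mu(\mu I+\Phi\Phi^\top)^{-1}.\tag{4}$$
Take the trace against $[\Phi]_k[\Phi]_k^\top$. With $\sigma_r$ the singular values of $\Phi$,
$$\mathbb E\big[\mathbf 1_G\|(I-P)[\Phi]_k\|_F^2\big]\le\sum_{r\le k}\frac{\mu\sigma_r^2}{\mu+\sigma_r^2}\le k\mu .$$
As $\mu$ decreases to $c\cdot\mathrm{opt}/m$, the right side tends to $\epsilon\cdot\mathrm{opt}/c$. By Markov's inequality, the probability that $G$ holds and the claimed bound fails is at most $1/c$.

Both uses of Markov's inequality are valid when $\mathrm{opt}=0$, since a nonnegative variable of mean zero vanishes almost surely. ∎

### 4.3 The Approximate Subspace: Proof of Theorem 2

*Accuracy.* For any $W$ with orthonormal columns, $L=QW$ satisfies
$$\|\Phi-LL^\top\Phi\|_F^2=\|\Phi\|_F^2-\operatorname{tr}(W^\top Q^\top\Phi\Phi^\top QW).$$
The matrices in Step 3 sum to $Q^\top\Phi\Phi^\top Q$. Step 4 therefore finds the best subspace of dimension at most $k$ inside the span of $\phi(Y)$. One such subspace is the column space of $P[\Phi]_k$. On the event of Lemma 5,
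$$\|\Phi-LL^\top\Phi\|_F^2\le\|\Phi-P[\Phi]_k\|_F^2=\mathrm{opt}+\|(I-P)[\Phi]_k\|_F^2\le(1+\epsilon)\,\mathrm{opt}.$$
The equality holds because $\Phi-[\Phi]_k$ and $(I-P)[\Phi]_k$ have orthogonal row spaces. Taking square roots gives the bound of Definition 1.

*Probability.* By Lemma 4(c), $\mathbb E|B|\le2s(k+m)$ and $\mathbb E|D|\le2(k+m)$. Each size limit is therefore exceeded with probability at most $2/c$. The total failure probability is at most $7/c=0.01$.

*Communication.* The three rounds carry the counts, Steps 1–2 and Steps 3–4. The size limits ensure that $|Y|=O(k/\epsilon)$ and that $O(sk/\epsilon)$ points are transmitted in all, at $d+1$ words or fewer each. Apart from these and its count, each server exchanges three matrices with at most $|Y|^2$ entries each. The total is $O(sdk/\epsilon+sk^2/\epsilon^2)$ words. ∎

### 4.4 Running Time

On $t$ columns, Thin uses $O(t^2)$ kernel evaluations and $O(t^3)$ operations. It needs one eigendecomposition, counted at the usual cubic cost, and $t$ updates by Fact 2. A server with many points can avoid the cubic cost by first thinning small blocks, as in the standard merge-and-reduce method.

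**Proposition 6.** *The guarantees of Theorem 2 can be achieved with server $i$ using, in expectation, $O(n_ig_i)$ kernel evaluations and $O(n_ig_i^2)$ operations, where $g_i=O((k/\epsilon)\log(2n_i))$.*

**Proof.** For $\gamma\in(0,1]$, let $\mathrm{Thin}_\gamma$ use the weight $1+\gamma/\ell$ with probability $(1+\gamma)\ell/(\gamma+\ell)$, and $0$ otherwise. For $\ell<1$, the expectation in Lemma 3 becomes
$$\frac{\gamma}{\gamma+\ell}\left(\frac{(1+\gamma)\ell}{\ell+\gamma x}-\frac{1-\ell}{1-x}\right)\ge0 .$$
So Lemma 4 holds with the factor $2$ replaced by $1+\gamma$ in (a) and by $1+1/\gamma$ in (c).

Server $i$ sets $h=\lceil11\ln(2n_i)\rceil$, $\gamma=1/h$ and $g=g_i=\lceil2(h+1)(k+m)\rceil$, and makes $h$ passes before Step 1. In each pass it forms as many disjoint blocks of exactly $g$ current columns as possible, applies $\mathrm{Thin}_\gamma$ to each block, and keeps the leftover columns. Step 1 is then applied to the result.

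*Time.* Let $t_r$ be the number of columns after $r$ passes, and put $u_r=t_r\mathbf 1[t_r\ge g]$. If $t_r<g$, later passes do nothing. Otherwise the blocks hold at least half the columns, and each block loses at least half its columns in expectation. Thus $\mathbb E\,u_r\le(3/4)^rn_i$.

The passes cost $O(g\sum_r u_r)$ evaluations and $O(g^2\sum_r u_r)$ operations, which is within the claimed bounds in expectation. Also $\mathbb E\,u_h\le n_i^{-2}$, so $\mathbb E\,t_h^2\le n_ig+1$ and $\mathbb E\,t_h^3\le n_ig^2+1$. This covers Step 1. Step 3 and the search for $k$ independent points, by Gram–Schmidt, also fit the bounds.

*Accuracy.* Let $X_0=\Phi,\ X_1,\dots,\ X_z=B,\ X_{z+1}=D$ be the matrices of all current columns after the successive stages, where servers with fewer passes wait. With $\Pi$ as in Lemma 5, the sequence $T_r=\|(I-\Pi)X_r\|_F^2$ is a nonnegative submartingale by Lemma 4(a). Since $(1+1/h)^h\le e$, we have $\mathbb E\,T_z\le2e\cdot\mathrm{opt}$.

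Let $G_r$ be the event that $T_0,\dots,T_r\le c\cdot\mathrm{opt}$. Doob's maximal inequality states that $\Pr[\max_{r\le z}T_r>a]\le\mathbb E\,T_z/a$ for $a>0$, so $\Pr[G_z]\ge1-2e/c$.

Fix $\mu>c\cdot\mathrm{opt}/m$. On $G_r$, every block thinned in the next stage has $\lambda\le T_r/m<\mu$. Treating the blocks one at a time, as in (2), gives
$$\mathbb E\big[\mathbf 1_{G_r}(\mu I+X_{r+1}X_{r+1}^\top)^{-1}\big]\preceq\mathbb E\big[\mathbf 1_{G_r}(\mu I+X_rX_r^\top)^{-1}\big].$$
The events $G_r$ decrease, so these inequalities chain and yield (4) with $G=G_z$. The rest of the proof is unchanged. The failure probability is at most $(2e+5)/c$, which is below $0.01$ if we take $c=1100$. ∎

## 5 Conclusion

The distributed KPCA theorem of Balcan et al. follows from one sampling rule, applied first at the servers and then at the center. The rule does not increase the expected regularized inverse of the covariance, and this property bounds both the number of points and the error. The resulting protocol applies to every kernel, and its communication has no logarithmic factor.
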